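# Sharp Thresholds for the IMSE of Averaging Power Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many terms a power series regression can contain before its integrated mean squared error (IMSE) departs from the usual bias-variance formula. We study least-squares estimators and their averages with nonrandom weights. The density of the $q$ regressors on the unit cube and the conditional error variance are bounded away from zero and infinity. For a non-polynomial regression function of smoothness at least $q$, the formula holds up to a number of terms of order $(n\ln^q n)^{1/2}$ and no further. With one regressor and a Lipschitz density the exact threshold is $((\frac32-2\ln 2)f_*n\ln n)^{1/2}$, where $f_*$ is the smaller endpoint value of the density. Below this threshold the formula also holds for negative weights with bounded cumulative sums. We also find the best worst-case IMSE rate over Hölder classes of smoothness $s$. It equals the optimal nonparametric rate if and only if $s\ge q/2$. For $s<q/2$ it is $(n^{1/q}\ln n)^{-s}$, and no nonrandom weights, positive or negative, improve it.

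## 1 Introduction

The accuracy of a series regression with $m$ terms is usually summarized by a simple formula: an approximation error plus a variance proportional to $m/n$. Hansen (2013) used the extension of this formula to weighted averages to compare selection, averaging with positive weights, and averaging with negative weights.

For power series it is not known how far the formula describes the actual integrated mean squared error (IMSE). The justification in Hansen (2013) requires $m^{3+\delta}/n\to0$ and leaves negative weights open. It also uses a small-ball condition which, as we note below, power series do not satisfy. The standard bounds in probability require $m^2\ln m/n\to0$. They deliver the optimal rate of convergence only when the smoothness $s$ exceeds half the number of regressors $q$, and they do not say whether this restriction belongs to the estimator or to the proof.

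This paper answers both questions when the design density on the unit cube and the conditional variance are bounded away from zero and infinity, and the weights are nonrandom.

We find that for a non-polynomial regression function with $s\ge q$ the formula is correct until $m^2$ is of order $n\ln^q n$, after which the IMSE diverges. For one regressor with a Lipschitz density we locate the threshold exactly, and show that below it the formula covers negative weights with bounded cumulative sums. The IMSE conditional on the regressors has a different threshold, about 2.1 times as large. Between the two, the estimator behaves well in most samples but its IMSE is governed by rare ones.

We also find that the smoothness restriction is real. Over Hölder classes, power series regression attains the optimal rate exactly when $s\ge q/2$. For $s<q/2$ we obtain the exact slower rate, including its logarithmic factor, and show that averaging cannot improve it.

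These results come from calculating the growth of the moments of the inverse design matrix. With one regressor this leads to an extremal problem for subharmonic functions, which we solve explicitly.

The theory of series regression goes back to Andrews (1991) and Newey (1997). The condition $m^2\ln m/n\to0$ follows from Cohen, Davenport and Leviatan (2013), Belloni, Chernozhukov, Chetverikov and Kato (2015), and Chen and Christensen (2015). Expected risk is studied by Hansen (2015) and Mourtada (2022) under small-ball conditions. The comparison of selection with averaging is continued by Peng and Yang (2022) and Cui and Yang (2026). The closest lower bound is that of Xu and Zhang (2024). For one uniform regressor and $m\asymp n^a$ with $a>1/2$, they show that the condition number is at least $\exp(n^{2a-1-\varepsilon})$ with high probability. For deterministic nodes, the growth of polynomials bounded at the nodes is studied by Coppersmith and Rivlin (1992), Rakhmanov (2007), and Adcock, Platte and Shadrin (2019). Our proofs borrow the discrete Remez argument of Yomdin (2011), the special-function method of Pichorides (1972) and Essén (1984), and a summability argument of Freud (1971).

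## 2 Series Regression

The observations $(y_i,z_i)$, $i=1,\dots,n$, are iid with $y_i=g(z_i)+e_i$, $\mathbb E(e_i\mid z_i)=0$ and $\mathbb E(e_i^2\mid z_i)=\sigma^2(z_i)$.

**Assumption 1**

1. *$z_i$ has a density $f$ on $[0,1]^q$ with $0<\underline f\le f\le\overline f<\infty$.*
2. *$0<\underline\sigma^2\le\sigma^2(z)\le\overline\sigma^2<\infty$.*

For exact constants we add the following condition.

**Assumption 2** *$q=1$ and $f$ is Lipschitz. We write $f_*=\min(f(0),f(1))$.*

List the monomials in $z$ by increasing total degree, in any order within a degree, and let $V_m$ be the span of the first $m$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(f)$, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be their sample versions. Applying Gram-Schmidt to the monomials in these two inner products gives $p_1,p_2,\dots$ and, almost surely, $\widehat p_1,\dots,\widehat p_n$. Define
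$$b_j=\langle g,p_j\rangle,\qquad r_m=g-\sum_{j\le m}b_jp_j,\qquad \phi_m=\|r_m\|^2,\qquad \Delta v_j=\|\sigma p_j\|^2 .$$

For $s>0$ let $\mathcal G_s$ be a Hölder ball of fixed radius. Its members have bounded derivatives up to order $\lceil s\rceil-1$, and those of the highest order are Hölder with exponent $s+1-\lceil s\rceil$. Thus $\mathcal G_1$ consists of Lipschitz functions.

We do not impose Assumption 1.2 of Hansen (2013), which asks that $\mathbb P(|p(z_i)|\le u)\le\psi u^\delta$ for small $u$, uniformly over polynomials with $\|p\|=1$. That condition fails here. The normalized $k$th power of one coordinate tends to zero almost everywhere, so for these polynomials the probability tends to one for each $u>0$.

## 3 Estimators

The least-squares estimator on $V_m$ is $\widehat g_m=\sum_{j\le m}\langle y,\widehat p_j\rangle_n\widehat p_j$, with $\widehat g_0=0$. Take $M_n\le n$ and nonrandom real weights $w=(w_0,\dots,w_{M_n})$ with sum one. The averaging estimator is
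$$\widehat g_w=\sum_{m=0}^{M_n}w_m\widehat g_m=\sum_{j=1}^{M_n}\lambda_j\langle y,\widehat p_j\rangle_n\widehat p_j,\qquad \lambda_j=\sum_{m\ge j}w_m .$$
The numbers $1-\lambda_{j+1}$ are Hansen's cumulative weights. Let $\mathcal W_n$ be the unit simplex. Let $\mathcal S_n\supset\mathcal W_n$ be the set of weights with $\max_j|\lambda_j|\le\overline\lambda$, for a fixed $\overline\lambda\ge1$.

The IMSE is $IMSE_n(w)=\mathbb E\|\widehat g_w-g\|^2$. The formula we compare it with is
$$I_n(w)=\phi_{M_n}+\sum_{j=1}^{M_n}\Big((1-\lambda_j)^2b_j^2+\lambda_j^2\frac{\Delta v_j}{n}\Big).$$
When all weight is on model $m$ we write $IMSE_n(m)$ and $I_n(m)$.

## 4 The Design Matrix

The key quantity is the norm of the inverse of the standardized design matrix,
$$\Lambda_m=\max_{p\in V_m\setminus\{0\}}\frac{\|p\|^2}{\|p\|_n^2}.$$
It is at least one and is nondecreasing in $m$. Its natural scale is $\tau=(m^2/n)^{1/q}$.

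**Theorem 1** *Let Assumption 1 hold. Let $M_n=o(n)$ if $q=1$, and $M_n=o(n^{q/(q+1)})$ if $q\ge2$. For each $\gamma>0$ there is a constant $C_\gamma$ such that, for large $n$ and all $m\le M_n$,*
$$\mathbb E\Lambda_m^\gamma\le\exp(C_\gamma(1+\tau)).\tag{1}$$
*There is also a $c>0$ such that $\mathbb P(\Lambda_m\ge e^{c\tau})\to1$ whenever $m\le M_n$ and $\tau\to\infty$.*

In this range, the moments of $\Lambda_m$ are therefore bounded if and only if $m^2=O(n)$. With one regressor we can identify all the exponents. Define
$$J(r)=\int_0^1\frac{t^r}{(1+t)^2}\,dt .$$

**Theorem 2** *Under Assumptions 1 and 2, if $m^2/n\to\infty$ and $m/n\to0$, then for each $\gamma>0$*
$$\frac{f_*n}{m^2}\ln\mathbb E\Lambda_m^\gamma\longrightarrow\frac{\gamma}{2J(2\gamma)},\qquad\qquad \frac{f_*n}{m^2}\ln\Lambda_m\overset{p}{\longrightarrow}1 .$$
*For $\gamma=1$ the first limit is $1/(3-4\ln2)\simeq4.397$.*

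The difference between the two limits has a simple explanation. A polynomial which is bounded on $[\delta,1]$ can be as large as $\exp(2m\sqrt\delta)$ at zero. To be small in sample it must place a root near each observation in $[0,\delta]$, and each such root reduces its growth. The moments are determined by samples in which this interval is thinned, though not emptied.

## 5 Integrated Mean Squared Error

We first give the order of the threshold in any dimension.

**Theorem 3** *Let Assumption 1 hold, and let $g\in\mathcal G_s$, $s\ge q$, not be a polynomial. There are constants $0<c<C<\infty$ with the following properties.*

1. *If $M_n^2\le c\,n\ln^qn$, then*
$$\sup_{w\in\mathcal W_n}\left|\frac{IMSE_n(w)}{I_n(w)}-1\right|\longrightarrow0.\tag{2}$$
2. *Uniformly over $m\le n$ with $m^2\ge C\,n\ln^qn$, $IMSE_n(m)\to\infty$ while $I_n(m)$ is bounded.*
3. *If $s>q$ and $M_n^2=o(n)$, then (2) holds with $\mathcal S_n$ in place of $\mathcal W_n$.*

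With one regressor the threshold is exact. Set
$$M_n^*=\Big(\big(\tfrac32-2\ln2\big)f_*\,n\ln n\Big)^{1/2},\qquad M_n^{**}=\Big(\tfrac12f_*\,n\ln n\Big)^{1/2},$$
and let $IMSE_n^z$ denote the IMSE conditional on $z_1,\dots,z_n$.

**Theorem 4** *Let Assumptions 1 and 2 hold, let $g$ be Lipschitz and not a polynomial, and fix $\varepsilon\in(0,1)$.*

1. *If $M_n\le(1-\varepsilon)M_n^*$, then (2) holds with $\mathcal S_n$ in place of $\mathcal W_n$.*
2. *If $(1+\varepsilon)M_n^*\le m\le n$, then $IMSE_n(m)/I_n(m)\to\infty$. If $m/M_n^*\to t\in(1,\infty)$, then $IMSE_n(m)=n^{t^2/2-1+o(1)}$.*
3. *If $M_n\le(1-\varepsilon)M_n^{**}$, then $IMSE_n^z(w)/I_n(w)\overset p\to1$ for every sequence $w\in\mathcal S_n$. If $(1+\varepsilon)M_n^{**}\le m\le n$, then $IMSE^z_n(m)/I_n(m)\overset p\to\infty$.*

The unconstrained minimizer of $I_n(w)$ has $0\le\lambda_j\le1$, so it lies in $\mathcal S_n$. Under the conditions of Theorem 3.3 or 4.1, the three optimal values $I_n^1$, $I_n^2$ and $I_n^3$ of Hansen (2013) are therefore asymptotically equal to the smallest actual IMSE over single models, over $\mathcal W_n$, and over $\mathcal S_n$. In particular, the gain from negative weights calculated there is a gain in actual IMSE.

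## 6 Rates of Convergence

For smooth functions the threshold limits the set of candidate models, but the best model lies well below it. For rougher functions it limits what the estimator can achieve. Take $M_n=n$ and define
$$R_n^{\rm sel}=\inf_{m\le n}\sup_{g\in\mathcal G_s}IMSE_n(m),\qquad R_n^{\rm avg}=\inf_w\sup_{g\in\mathcal G_s}IMSE_n(w).$$
The second infimum is over all real weights with sum one.

**Theorem 5** *Under Assumption 1, for every $s>0$,*
$$R_n^{\rm sel}\asymp R_n^{\rm avg}\asymp\begin{cases}n^{-2s/(2s+q)}&\text{if }s\ge q/2,\\[2pt] (n^{1/q}\ln n)^{-s}&\text{if }s<q/2.\end{cases}$$

The first rate is the optimal rate of Stone (1982). The second is slower than the optimal rate by a power of $n$. For example, with five regressors and two derivatives the optimal rate is $n^{-4/9}$, while the best average of power series regressions has rate $n^{-2/5}(\ln n)^{-2}$.

Theorem 5 concerns ordinary least squares with nonrandom weights. It does not apply to estimators whose fitted values are truncated, which attain the optimal rate up to a logarithm (Györfi, Kohler, Krzyżak and Walk, 2002, Chapter 11). We do not treat data-dependent weights, nor the exact constant in Theorem 3 for $q\ge2$.

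## 7 Proofs

The constants $c$ and $C$ may change from line to line and do not depend on $n$, $m$ or $w$. All statements are for large $n$. For a random variable write $|X|_A=(\mathbb E|X|^A)^{1/A}$. Let $k$ be the degree of the $m$th monomial. Since $\Lambda_1=1$ we may take $k\ge1$, so that $m\asymp k^q$ and $\tau\asymp k^2/n^{1/q}$.

We use five known results.

**(F1)** (Brudnyi and Ganzburg, 1973.) If $P$ has degree at most $D$ and $E$ is a measurable subset of a cube $Q\subset\mathbb R^q$, then $\sup_Q|P|\le(4q|Q|/|E|)^D\sup_E|P|$.

**(F2)** (From the tube bound of Wongkew, 1993.) If a cube is divided into $R^q$ congruent cells, the zero set of a nonzero polynomial of degree $D$ meets at most a fraction $C_qD/R$ of them.

**(F3)** (Pinelis, 1994.) For iid centered Euclidean vectors and $A\ge2$,
$$\Big|n^{-1}\sum\xi_i\Big|_A\le C_A\big(|\xi_1|_2/\sqrt n+\sup|\xi_1|/n\big).$$

**(F4)** (Szegő, 1975, Theorems 7.3.3 and 7.1.3.) Comparison with products of Legendre polynomials gives
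$$K_m(z):=\sum_{j\le m}p_j(z)^2\le\overline K_k(z):=C\prod_{l=1}^q\frac{k}{\sqrt{z_l(1-z_l)}+1/k},$$
where here $z_l$ denotes a coordinate. Hence $K_m\le Cm^2$, $\sup|p|\le Cm\|p\|$ on $V_m$, and $\int\overline K_k^2\le Cm^2\ln^q(2m)$. Under Assumption 2, also $p_j(z)^2\le C/(\sqrt{z(1-z)}+1/j)$.

**(F5)** (Jackson's theorem.) Each $g\in\mathcal G_s$ is within $C(m+1)^{-s/q}$ of $V_m$ in the uniform norm.

### 7.1 The order of growth

Define
$$B=\max\Big\{\sup_{[0,1]^q}|p|:\ \deg p\le k,\ \max_i|p(z_i)|\le1\Big\}.$$
Substituting $\sin^2(\theta_l/2)$ for the $l$th coordinate turns $p$ into a trigonometric polynomial $t(\theta)$, even in each variable. Bernstein's inequality gives $|\partial^\alpha t|\le k^{|\alpha|}\sup|t|$.

Divide $[0,\pi]^q$ into *cells* of side $\pi/(Lk)$, where $L$ is a large fixed integer. Let $j_l\ge1$ be the rank of a cell in direction $l$, counted from the nearer end. The probability $\pi_j$ of the cell satisfies
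$$n\pi_j\asymp\prod_{l=1}^q(j_l/\tau),\tag{3}$$
with constants depending on $L$.

**Lemma 1** *Suppose $t$ is extremal for $B$ and $|t(\theta_0)|=B$. Let $Q\ni\theta_0$ be a cube of $R^q$ cells, $R\ge L$, at least half of which contain an observation. If $L$ is large enough, then $\ln B\le CR$.*

**Proof:** Let $t_D$ be the Taylor polynomial of $t$ at $\theta_0$ of degree $D=\lceil64e\pi q^2R/L\rceil$. On $Q$,
$$|t-t_D|\le B\frac{(q\pi R/L)^{D+1}}{(D+1)!}\le B(64q)^{-D-1}=:\epsilon .$$
Put $a=2+2\epsilon$. Half of the cells contain a point where $|t_D|<a$. By (F2), for $L$ large at most a quarter of the cells meet $\{t_D^2=a^2\}$. Thus $|t_D|<a$ on a quarter of $Q$. By (F1),
$$B=|t_D(\theta_0)|\le(16q)^Da\le2(16q)^D+B/2.\qquad\blacksquare$$

**Lemma 2** *Under the conditions of Theorem 1, $\mathbb EB^A\le\exp(C_A(1+\tau))$ for each $A>0$.*

*If $q=1$ and $\tau\to\infty$, then for all $\varepsilon,A>0$ there is an $S_0$ such that the following holds outside an event of probability $e^{-A\tau}$. First, $\ln B\le S_0\tau$. Second, either $\ln B\le\varepsilon\tau$, or every point at which an extremal polynomial attains $B$ is within $S_0\tau/n$ of an endpoint.*

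**Proof:** Let $L\le R\le Lk$. From each end of $[0,\pi]$ lay consecutive intervals of $R$ cells until the midpoint is covered, and number them $i=1,2,\dots$ from that end. Products of these intervals cover $[0,\pi]^q$.

In a cube with indices $(i_1,\dots,i_q)$, three quarters of the cells have $j_l\ge ci_lR$ for all $l$. If more than half of its cells are empty, then at least $R^q/4$ of these cells are empty. By (3) this has probability at most
$$2^{R^q}\exp\big(-cR^q(R/\tau)^q\,i_1\cdots i_q\big).\tag{4}$$
Summing over cubes and using Lemma 1,
$$\mathbb P(\ln B>CR)\le C\exp(-cR^{2q}/\tau^q),\qquad\max(L,C\tau)\le R\le Lk .$$
This gives the required bound for $\mathbb EB^A1(\ln B\le CLk)$. Since $\tau=o(k)$, it also gives $\mathbb P(\ln B>CLk)\le Ce^{-cn}$. By Cauchy-Schwarz it remains to show $\mathbb EB^{2A}\le e^{o(n)}$. As $k=o(n)$, this follows from
$$\mathbb P\big(B>(C/u)^{k+1}\big)\le(Cu)^{n/2},\qquad0<u<1,\tag{5}$$
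which we now prove.

Let $q=1$. If $m$ observations are at mutual distance at least $u/m$, Lagrange interpolation gives $B\le(2m/u)^k/k!\le(2e/u)^m$. Otherwise all observations lie within $u/m$ of some $k$ of them, which has probability at most $2^n(2\overline fu)^{n-k}$.

Let $q\ge2$, and let $N\asymp k^q$ be the dimension of the polynomials of degree at most $k$. Their unit sphere in the uniform norm has a $u^k$-net of size $(3u^{-k})^N$. If $B>u^{-k}$, some member of the net is at most $2u^k$ in absolute value at every observation. By (F1) this has probability at most $(Cu)^n$ for each member. Since $kN=o(n)$, (5) follows.

In the second part of the lemma, the bound on $\ln B$ is Markov's inequality. For the location, take $R=\lfloor\varepsilon'\tau\rfloor$ with $\varepsilon'$ so small that Lemma 1 yields $\ln B\le\varepsilon\tau$. The sum of (4) over intervals with $i>i_0$ is at most $e^{-A\tau}/2$ for a large fixed $i_0$. The other intervals correspond to points within $C(i_0R/k)^2=O(\tau/n)$ of an endpoint. ■

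Call a cell *bad* if it contains fewer than $n\pi_j/2$ observations. This has probability at most $e^{-n\pi_j/8}$.

**Lemma 3** *Let $0<\Omega(\theta)\le1$ be even and $2\pi$-periodic in each variable, with $\Omega(\theta)\le(1+k|\theta-\theta'|)^{A}\Omega(\theta')$. Let $\Omega_j$ be its supremum on cell $j$. If $L$ is large enough, depending on $A$ and $q$, then for $\deg p\le k$*
$$\int p^2\Omega f\le C\|p\|_n^2\Big(1+B^2\sum_{j\ \rm bad}n\pi_j\Omega_j\Big).$$

**Proof:** Put $W=\Omega\prod_l(|\sin\theta_l|+1/k)$ and $\mathcal E=\int_{[0,\pi]^q}t^2W$. The left side is at most $C\mathcal E$.

The function $t$ equals its convolution with $k^q\psi(k\,\cdot)$, where $\psi$ is a Schwartz function whose Fourier transform is one on $[-1,1]^q$. Differentiating, the oscillation of $t$ on the cell containing $\theta$ satisfies
$${\rm osc}(\theta)^2\le CL^{-2}\int_{\mathbb R^q}t(\theta')^2\,k^q(1+k|\theta-\theta'|)^{-A-2q-1}d\theta'.$$
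Since $W(\theta)\le(1+k|\theta-\theta'|)^{A+q}W(\theta')$, we get $\int{\rm osc}^2\,W\le CL^{-2}\mathcal E$, with $C$ independent of $L$.

On a good cell, $t^2\le2\,{\rm osc}^2+4(n\pi_j)^{-1}\sum p(z_i)^2$, where the sum is over the cell. On a bad cell, $t^2\le nB^2\|p\|_n^2$. The integral of $W$ over cell $j$ is at most $C_L\pi_j\Omega_j$. Sum over cells, and choose $L$ so that the oscillation term is at most $\mathcal E/2$. ■

For the lower bounds we use the Fejér polynomial
$$\Phi_l(x)=\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^2,\qquad x=\sin^2(\theta/2).$$
It has degree $l-1$ and $\Phi_l(0)=1$. On $[0,1]$ it satisfies $0\le\Phi_l\le\min(1,(l^2x)^{-1})$, and $\Phi_l\ge1/3$ for $x\le l^{-2}$.

**Proof of Theorem 1:** Lemma 3 with $\Omega=1$ gives
$$\Lambda_m\le C(1+\Xi B^2),\qquad \Xi=\sum_{j\ \rm bad}n\pi_j .\tag{6}$$
For $A\ge1$, (3) gives $|\Xi|_A\le\sum_jn\pi_je^{-n\pi_j/(8A)}\le C\sum_j(n\pi_j)^{-2}\le C\tau^{2q}$. Thus (1) follows from Lemma 2.

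For the lower bound put $D=\lfloor a\tau\rfloor$, $l=\lfloor k/(4D)\rfloor$ and $\delta=l^{-2}$, and let $\bar z$ be the mean of the coordinates of $z$. For a constant $K\ge1$, the expected number of observations with $\bar z\le K\delta$ is at most $C(Ka)^qD^q$. Choose $a$ small, depending on $K$. Then with probability tending to one this number is below $D^q/q!$, so a nonzero polynomial $P$ of degree at most $D$ vanishes at all these observations.

Normalize $\max_{[0,\delta]^q}|P|=1$. Chebyshev's growth bound along rays gives $|P(z)|\le(C_0\bar z/\delta)^D$ for $\bar z\ge\delta$, where $C_0\ge1$ depends only on $q$. The polynomial $p=P\,\Phi_l(\bar z)^{2D}$ has degree at most $k/2$, so it lies in $V_m$. Since $\sup|p|\ge9^{-D}$, (F4) gives $\|p\|^2\ge ck^{-2q}9^{-2D}$. On the other hand,
$$\|p\|_n^2\le\frac1n\sum_i\Big(\frac{C_0\delta}{\bar z_i}\Big)^{2D}1(\bar z_i>K\delta)=O_p\big(\delta^q(C_0/K)^{2D}\big).$$
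With $K=27C_0$ we find $\Lambda_m^{-1}=O_p(D^{2q}9^{-D})$. ■

### 7.2 The exact constant

Fix $r>0$ and write $J=J(r)$. Let $h(\mu)=\mu\ln\mu-\mu+1$ on $[0,1]$ and $h(\mu)=0$ for $\mu>1$. This function is convex and nonincreasing. It is the large deviation cost of thinning a sample to a fraction $\mu$ of its expected size.

**Lemma 4** *On the quadrant $\{\zeta=a+i\pi\mu:a>0,\mu>0\}$ there is a continuous superharmonic function $H$ with $H\ge(ra-h(\mu))^+$ and*
$$H(\zeta)=\frac r{4\pi J}\,{\rm Im}\,\zeta^2+o(|\zeta|^2),\qquad\zeta\to0 .$$

**Proof:** For ${\rm Im}\,\omega>0$ define
$$\Psi(\omega)=\int_0^\infty\min(t,1/t)^r\Big(\frac1{t-\omega}-\frac1{t+1}\Big)dt=\int_0^1\frac{t^r(1-\omega^2)}{(t-\omega)(1-t\omega)}\,dt .$$
This is the Cauchy integral of a Hölder function, so it is continuous up to the real axis. On the boundary of the upper unit half-disc it behaves as follows.

- On $[-1,0]$ it is real and increases from $0$ to $1/r$. It is analytic at $-1$, with $\Psi'(-1)=2J$.
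- On the semicircle it is purely imaginary, with nonnegative imaginary part.
- For $0<x<1$, ${\rm Im}\,\Psi(x)=\pi x^r$ and
$${\rm Re}\,\Psi(x)=-x^r\ln x+\int_0^1\frac{(t^r-x^r)(1-x^2)}{(t-x)(1-tx)}\,dt>0 .$$

Thus $\Psi$ maps the half-disc into the quadrant, and maps $(0,1)$ onto a smooth graph $\Gamma=\{a=a(\mu),\,0<\mu<1\}$ joining $1/r$ to $i\pi$. By the argument principle, $\Psi$ is a conformal map of the half-disc onto $\mathcal D=\{0<a<a(\mu),\,0<\mu<1\}$. By Carathéodory's theorem its inverse $\omega(\zeta)$ is continuous on $\overline{\mathcal D}$.

On $\mathcal D$ let $H={\rm Im}\,\Theta$, where $\Theta'(\zeta)=-(r/\pi)\ln(-\omega(\zeta))$ and $\Theta(0)=0$. On the rest of the quadrant let $H=ra-h(\mu)$. In $\mathcal D$,
$$H_a=r\Big(1-\frac{\arg\omega}\pi\Big)\in(0,r),\qquad H_\mu=-r\ln|\omega| .$$
On the segment $[0,i\pi]$ we have $|\omega|=1$, so $H=0$ there. On $\Gamma$ we have $H_a=r$ and $H_\mu=-\ln\mu=-h'(\mu)$. The two definitions of $H$ therefore have the same gradient along $\Gamma$. Both vanish at $i\pi$, so they agree on $\Gamma$ and $H$ is $C^1$.

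The function $H$ is harmonic in $\mathcal D$ and locally concave outside $\overline{\mathcal D}$. Being $C^1$ across $\Gamma$, it is superharmonic. The bounds $0\le H_a\le r$ give $H\ge0$ and $H\ge ra-h(\mu)$. Finally $-\ln(-\omega(\zeta))\sim\zeta/(2J)$ as $\zeta\to0$, which gives the expansion. ■

**Lemma 5** *Let $u(x+iy)$ be subharmonic on $\mathbb C$, even in $y$, and $C^1$ on $\{y\ge0\}$, with $\mu(x):=u_y(x+i0)/\pi\ge0$. Suppose $u\le0$ on some half-line $[S,\infty)$, and $u(\zeta)\le C+2b\,{\rm Re}\sqrt{-\zeta}$ with $b>0$. Then*
$$r\sup_{x\ge0}u(x)\le\frac{rb^2}{4J}+\int_{\{x>0:\,u(x)>0\}}h(\mu(x))\,dx .$$

**Proof:** For $x\ge0$ let $v(x)=\sup_{x'\ge x}u(x')^+$. This function is Lipschitz, nonincreasing and eventually zero. Let $U\ge0$ be $2b\,{\rm Re}\sqrt{-\zeta}$ plus the bounded harmonic function on $\mathbb C\setminus[0,\infty)$ with boundary values $v$.

By the Phragmén-Lindelöf principle, $u(\zeta+t)\le U(\zeta)$ for all $t\ge0$. So at each point of $[0,\infty)$, $U$ is touched from below by a translate of $u$ or by zero. Hence $U$ is subharmonic on $\mathbb C$. The same comparison now gives $U(\zeta+t)\le U(\zeta)$, so $U_x\le0$.

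Since $U$ has order $1/2$, it equals a constant plus $\int\ln|(t-\zeta)/(t+1)|\,d\nu(t)$ for a positive measure $\nu$ on $[0,\infty)$. So $U_y>0$ for $y>0$. The analytic function $F=-U_x+iU_y$ satisfies $F(iy)^2\sim ib^2/y$ as $y\to\infty$. It is therefore nonconstant, and maps the upper half-plane into the open quadrant.

The function $H\circ F$ is nonnegative and superharmonic, so above any horizontal line it dominates the Poisson integral of its values on that line. Let $a+i\pi\mu_U$ be the boundary value of $F$, which exists almost everywhere. By Lemma 4 and Fatou's lemma,
$$\int_{\mathbb R}(ra-h(\mu_U))^+dx\le\lim_{y\to\infty}\pi yH(F(iy))=\frac{rb^2}{4J}.$$
Almost everywhere on $(0,\infty)$ we have $a=-v'$. Where $v'<0$ we have $U=v=u>0$. Since $U\ge u$, at almost all such points $\mu_U\ge\mu$, and so $h(\mu_U)\le h(\mu)$. The result follows from $v(0)=\int_{\{v'<0\}}a\,dx$. ■

**Proof of Theorem 2, upper bounds:** We show that for every $r>0$
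$$\ln\mathbb EB^r\le\Big(\frac r{4J(r)}+o(1)\Big)\frac{m^2}{f_*n}.\tag{7}$$
The bound on $\mathbb E\Lambda_m^\gamma$ then follows from (6), Hölder's inequality and the continuity of $J$. The bound in probability follows from Markov's inequality with $\gamma$ small, because $J(0)=1/2$.

Fix a small $\varepsilon>0$. By Lemma 2 and Cauchy-Schwarz, events of probability $O(e^{-A\tau})$ with $A$ large can be ignored. So can the event $\ln B\le\varepsilon\tau$. We may thus assume that an extremal $p$ attains $B$ at a point $z_0$ within $O(\tau/n)$ of an endpoint. We treat the endpoint $0$; the other is symmetric.

We may take $p$ to have real roots. Indeed, a factor $(z-\alpha)^2+\beta^2$ can be replaced by
$$\frac{((z-\alpha)(z_0-\alpha)+\beta^2)^2}{(z_0-\alpha)^2+\beta^2},$$
which is no larger on $\mathbb R$ and has the same value at $z_0$.

*Step 1: rescaling.* Put $T=m^2/(nf(0))\asymp\tau$, $\ell=(m/T)^2\to\infty$ and $x_i=\ell z_i/(1-z_i)$. On bounded subsets of $[0,\infty)$, $n$ times the density of $x_i$ is $(1+o(1))T$. After enlarging $S_0$, we have $x_0\le S_0$ and $\ln B\le S_0T$. Let $\varepsilon_1=\varepsilon/(1+2\sqrt{S_0})$, and choose $S>S_0$ with $2\varepsilon_1\sqrt S\ge S_0+1$.

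The polynomial $\widetilde p(\zeta)=(1+\zeta/\ell)^mp(\zeta/(\ell+\zeta))$ has real roots, which we denote by $\alpha_j$. With $\chi=\sqrt{-\zeta/\ell}$, define
$$u_0(\zeta)=\frac1T\ln|\widetilde p(\zeta)|+2\sqrt\ell\,{\rm Re}\big(\chi-\ln(1+\chi)\big)+2\varepsilon_1\big({\rm Re}\sqrt{S-\zeta}-\sqrt S\big).$$
On $[0,\infty)$ the first two terms add up to $T^{-1}\ln|p|$. Thus $u_0(x_i)\le0$ at each observation, and $u_0(x_0)\ge T^{-1}\ln B-\varepsilon$. The Bernstein-Walsh inequality $|p|\le B|(1+\chi)/(1-\chi)|^m$ gives
$$u_0(\zeta)\le2\,{\rm Re}\sqrt{-\zeta}+2\varepsilon_1{\rm Re}\sqrt{S-\zeta}-1.\tag{8}$$
In the upper half-plane,
$$F_0:=-\partial_xu_0+i\partial_yu_0=\frac1T\sum_j\frac1{\alpha_j-\zeta}+\frac1{\sqrt\ell(1+\chi)}+\frac{\varepsilon_1}{\sqrt{S-\zeta}},$$
and each term has positive imaginary part.

Let $\eta=T^{-1/2}$. By (8), Lemma 5 applies to $u(x+iy)=u_0(x+i|y|+i\eta)-\varepsilon$ with $b=1+\varepsilon$. Since $u_0$ increases in $y$, it gives
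$$\frac{r\ln B}T\le\frac{r(1+\varepsilon)^2}{4J}+2r\varepsilon+\int_Gh(\mu),\tag{9}$$
where $G=\{x\in(0,S):u_0(x+i\eta)>\varepsilon,\ \mu(x)<1\}$. Writing $P_\eta$ for the Poisson kernel,
$$\mu(x)=\frac1\pi{\rm Im}\,F_0(x+i\eta)\ge\frac1T\sum_jP_\eta(x-\alpha_j).\tag{10}$$

*Step 2: for fixed $K$ and large $n$, each observation $x_i$ within $K\eta$ of $G$ is within $T^{-2}$ of a root.*

By (8), the bound $u_0(x_0+i)\ge-\varepsilon$ and Harnack's inequality, $F_0$ is bounded on $[-1,S+1]+i$. Let $x$ be within $K\eta$ of $G$. Harnack's inequality also gives $\mu(x)\le C$.

For an analytic self-map of the upper half-plane, $|F_0'|\le{\rm Im}\,F_0/y$. Moreover ${\rm Im}\,F_0/y$ decreases in $y$, and $y\,{\rm Im}\,F_0$ increases in $y$. Hence $|F_0'(x+iy)|\le C\min(\eta^{-1},y^{-2})$ for $\eta\le y\le1$. Integration gives $|F_0(x+i\eta)|\le C\eta^{-1/2}$. It follows that $u_0(x+i\eta)\ge\varepsilon/2$ for all such $x$.

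Now let $x=x_i$, so that $u_0(x)\le0$. The last two terms of $u_0$ change by $O(\sqrt\eta)$ between $x$ and $x+i\eta$. Therefore
$$\sum_j\ln\Big(1+\frac{\eta^2}{(x-\alpha_j)^2}\Big)\ge\frac{\varepsilon T}2 .$$
If all roots were farther than $T^{-2}$ from $x$, each term would be at most $C(\ln T)\,\eta P_\eta(x-\alpha_j)$. By (10) the sum would be at most $C\eta T\ln T=o(T)$, a contradiction.

*Step 3: from roots to observations.* Let $\varepsilon_2=\varepsilon/(S+1)$. Set $V=-\ln\max(\mu,\varepsilon_2)$ on $G$ and $V=0$ elsewhere. On $G$,
$$h(\mu)\le1-e^{-V}-\mu V+\varepsilon_2 .\tag{11}$$
Let $W=(P_\eta*V-\varepsilon_2)^+1_{[0,S]}$. Since $V$ is bounded, $P_\eta*V$ has Lipschitz constant $C/\eta$, and its integral outside $[0,S]$ is $o(1)$. Also $W$ vanishes at distance more than $K\eta$ from $G$, for some fixed $K$. By Jensen's inequality,
$$\int(1-e^{-V})\le\int(1-e^{-P_\eta*V})\le\int(1-e^{-W})+\varepsilon+o(1).\tag{12}$$

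Let $N_0$ count the $x_i\in[0,S]$ that are within $2T^{-2}$ of some $x_{i'}\in[0,S]$ with $1\le i'<i$. By Step 2, the other observations with $W(x_i)>0$ are within $T^{-2}$ of *distinct* roots. At such a root, $P_\eta*V\ge W(x_i)$. By (10),
$$T\int\mu V\ge\sum_j(P_\eta*V)(\alpha_j)\ge\sum_iW(x_i)-N_0\ln(1/\varepsilon_2).\tag{13}$$

Outside an event of probability $e^{-A\tau}$ there are at most $CT$ observations in $[0,S]$. Until this number is exceeded, each new observation is counted in $N_0$ with conditional probability at most $C/n$. The binomial tail bound then gives $N_0\ln(1/\varepsilon_2)\le\varepsilon T$ outside an event of probability $2e^{-A\tau}$.

*Step 4: the expectation.* The possible functions $W$ are uniformly bounded and $C/\eta$-Lipschitz on $[0,S]$. So there is a nonrandom family $\mathcal N$ of $e^{O(1/\eta)}=e^{o(T)}$ functions such that each $W$ satisfies $(W-\varepsilon_2)^+\le W'\le W$ for some $W'\in\mathcal N$. Put
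$$Y(W')=n\,\mathbb E\big(1-e^{-W'(x_1)}\big)-\sum_iW'(x_i).$$
Combining (9) with (11)–(13),
$$r\ln B\le\Big(\frac r{4J}+C_r\varepsilon\Big)T+\max_{W'\in\mathcal N}Y(W'),$$
where $C_r$ depends only on $r$. For each fixed $W'$ we have $\mathbb Ee^{Y(W')}\le1$, because $e^{na}(1-a)^n\le1$ on $[0,1]$. Summing over $\mathcal N$ and the two endpoints, and letting $\varepsilon\to0$, proves (7). ■

**Proof of Theorem 2, lower bounds:** Suppose $f(0)=f_*$. Let $T=m^2/(nf_*)$ and $\delta=(\rho T/m)^2\to0$, with $\rho>0$ fixed. Define $\omega=\omega(z)$ by $|\omega|\le1$ and
$$\frac{\omega+\omega^{-1}}2=\frac{1+\delta-2z}{1-\delta}.$$
Then $|\omega|=1$ on $[\delta,1]$, and $\omega_0:=\omega(0)=(1-\sqrt\delta)/(1+\sqrt\delta)$.

Let $N$ observations lie in $[0,\delta)$, and let $\beta(\omega)=\sum_j\beta_j\omega^j$ be the real Blaschke product that vanishes at their images. The mean of $|\beta'|$ on the unit circle is $N$, so Hardy's inequality gives $\sum|\beta_j|\le1+\pi N$. With $l=\lfloor(1-\varepsilon)m\rfloor$,
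$$P=\sum_{j\le l}\beta_j(\omega^{j-l}+\omega^{l-j})$$
is a polynomial in $z$ of degree at most $l$, and $|P-\omega^{-l}\beta|\le1+\pi N$. Hence $|P(z_i)|\le2+\pi N$ for all $i$, and $|P(0)|\ge Z-1-\pi N$, where $Z=\omega_0^{-l}|\beta(\omega_0)|$.

Let $\Phi=\Phi_{\lfloor\varepsilon m\rfloor}$ and $N'=N+\sum_i\Phi(z_i)^2$, so that $\mathbb EN'=O(T)$. Test $\Lambda_m$ on $P\Phi\in V_m$. Using (F4) and $\Lambda_m\ge1$, we get
$$Z^2\le CT(1+N')^3\Lambda_m.\tag{14}$$

For $z<\delta$ put $u^2=(\delta-z)/(\delta(1-z))$. An observation at $z$ contributes the factor $(1-u)/(1+u)$ to $Z$. The values of $u$ in the sample have intensity $(1+o(1))2\rho^2Tu$ on $(0,1)$. Also $-l\ln\omega_0=(2(1-\varepsilon)\rho+o(1))T$, and
$$\int_0^12u\ln\frac{1+u}{1-u}\,du=2,\qquad\int_0^12u\Big(1-\Big(\frac{1-u}{1+u}\Big)^r\Big)du=4rJ(r).$$
By Chebyshev's inequality and independence,
$$\frac{\ln Z}T\overset p\to2(1-\varepsilon)\rho-2\rho^2,\qquad\frac{\ln\mathbb EZ^r}T\to2r(1-\varepsilon)\rho-4rJ(r)\rho^2 .$$

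For the bound in probability, take $\rho=1/2$ and use (14). For moments take $r=2\gamma$ and $\rho=1/(4J(r))$. Under the law tilted by $Z^r$ the observations are iid with density at most $(1+o(1))f$, so $N'$ still has mean $O(T)$. By (14) and Jensen's inequality, $\mathbb E\Lambda_m^\gamma\ge cT^{-4\gamma}\mathbb EZ^r$. Letting $\varepsilon\to0$ completes the proof. ■

### 7.3 The IMSE

Put $\widehat b_j=\langle g,\widehat p_j\rangle_n$. Conditional on the regressors, $\widehat g_w$ has mean $\sum\lambda_j\widehat b_j\widehat p_j$ and integrated variance
$$\frac1{n^2}\sum_i\sigma^2(z_i)\Big\|\sum_j\lambda_j\widehat p_j(z_i)\,\widehat p_j\Big\|^2\asymp\frac1n\sum_j\lambda_j^2\|\widehat p_j\|^2.\tag{15}$$
Let $X_i=(p_1(z_i),\dots,p_m(z_i))'$ and $\widehat Q=n^{-1}\sum X_iX_i'$. Then
$$\Lambda_m\le\sum_{j\le m}\|\widehat p_j\|^2={\rm tr}\,\widehat Q^{-1}\le m\Lambda_m.\tag{16}$$
If $g$ is not a polynomial, infinitely many $b_j$ are nonzero, so
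$$nI_n(w)\ge\underline\sigma^2\sum_j\lambda_j^2,\qquad\inf_wnI_n(w)\ge\sum_{j=1}^\infty\frac{nb_j^2\underline\sigma^2}{nb_j^2+\underline\sigma^2}\to\infty.\tag{17}$$

We also need a decoupling bound. Let $\xi_i$ be a centered vector function of $z_i$. In the range of Theorem 1,
$$\mathbb E\,\Lambda_m^2\Big|n^{-1}\sum\xi_i\Big|^2\le Ce^{C\tau}\,\mathbb E|\xi_1|^2/n.\tag{18}$$
To see this, split the sum into two halves of the sample. For each half, $\Lambda_m$ is at most three times its counterpart computed from the other half. That counterpart is independent of the half in question and satisfies (1).

**Proof of Theorem 3.1 and 3.2:** Let $\widetilde g_m=\sum_{j\le m}(b_j+\langle e,p_j\rangle_n)p_j$ and $\widetilde g_w=\sum w_m\widetilde g_m$. Then $\mathbb E\|\widetilde g_w-g\|^2=I_n(w)$ exactly. The coefficient vector of $\widehat g_m-\widetilde g_m$ is
$$\widehat Q^{-1}\frac1n\sum X_ir_m(z_i)+(\widehat Q^{-1}-I)\frac1n\sum X_ie_i .$$
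The conditional second moment of the last term is at most $\overline\sigma^2\Lambda_m{\rm tr}((\widehat Q-I)^2)/n$. By (18), (F4) and (F5),
$$n\,\mathbb E\|\widehat g_m-\widetilde g_m\|^2\le Ce^{C\tau}\big(m^2\phi_m+\tau^q\ln^q(2m)\big)\le Cm^{1/2}.$$
The last step holds for all $m\le M_n$ if $c$ is small. Indeed $m^2\phi_m\le C$, while $\tau\le1$ for $m\le\sqrt n$ and $\tau\le2c^{1/q}\ln m$ otherwise.

For $w\in\mathcal W_n$ and any $j_0$, Minkowski's inequality gives
$$\big(n\,\mathbb E\|\widehat g_w-\widetilde g_w\|^2\big)^{1/2}\le C\sum_mw_mm^{1/4}\le C\sum_j\lambda_jj^{-3/4}\le Cj_0^{1/4}+Cj_0^{-1/4}\Big(\sum_j\lambda_j^2\Big)^{1/2}.$$
Part 1 follows from (17), letting $n\to\infty$ and then $j_0\to\infty$.

For part 2, Theorem 1 and monotonicity give $\mathbb E\Lambda_m\ge n^2$ when $m^2\ge Cn\ln^qn$ with $C$ large. Now use (15) and (16), and note that $I_n(m)\le\|g\|^2+\overline\sigma^2$. ■

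Negative weights require control of each $\widehat p_j$ separately. Put $D_j=\|\widehat p_j-p_j\|_n$ and $\rho_j=\|\widehat p_j-p_j\|\le\Lambda_j^{1/2}D_j$.

**Lemma 6** *Fix $A\ge2$. Under Assumption 1, $|D_j|_A\le Cj/\sqrt n$ for $j^2\le n$. If Assumption 2 also holds, then for fixed $\varepsilon>0$ and $K<\infty$, $|D_j|_A\le Cj^{1/2+\varepsilon}/\sqrt n$ for $j^2\le Kn\ln n$.*

**Proof:** Let $u_j$ be the sample projection of $p_j$ on $V_{j-1}$. Since $p_j-u_j=\|p_j-u_j\|_n\widehat p_j$,
$$D_j\le\big|\|p_j\|_n^2-1\big|+2\|u_j\|_n,\qquad\|u_j\|_n=\sup_{p\in V_{j-1}}\frac{\langle p_j,p\rangle_n}{\|p\|_n}.$$
Let $\xi$ be the centered sample mean of $p_j\cdot(p_1,\dots,p_j)'$. The first term is at most $|\xi|$, and $\|u_j\|_n\le\Lambda_j^{1/2}|\xi|$. By (F3) and (F4), $|\xi|_{2A}\le C(j/\sqrt n+j^2/n)$. Under Assumption 2 this improves to
$$|\xi|_{2A}\le C\big(\sqrt{j\ln(2j)/n}+j^{3/2}/n\big).\tag{19}$$
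Together with (1), this proves both claims for $j^2\le n$.

Now let $n<j^2\le Kn\ln n$, with $\varepsilon$ small. Put $\delta=n^{\varepsilon-1}$, and let $\|\cdot\|_\delta$ be the $L^2(f)$ norm on $E=[\delta,1-\delta]$. Apply Lemma 3 with $k=j-1$ and
$$\Omega=\min\big(1,(|\sin\theta|+1/k)/\sqrt\delta\big)^{A'},$$
which equals one on $E$. By Lemma 2 and (3), outside an event of probability $n^{-A}$ we have $B\le n^C$, with $C$ not depending on $A'$, and every bad cell has rank at most $\ln^3n$. On such cells $\Omega\le n^{-\varepsilon A'/3}$. Choosing $A'$ large, we obtain outside this event
$$\|p\|_\delta\le C\|p\|_n,\qquad p\in V_j.\tag{20}$$

Let $X^\delta$ be a vector of $\|\cdot\|_\delta$-orthonormal polynomials spanning $V_{j-1}$, and let $\xi^\delta$ be the sample mean of $1_Ep_jX^\delta$. When (20) holds,
$$\|u_j\|_n\le\|p_j1_{E^c}\|_n+C|\xi^\delta| .$$
Since $p_j^2\le Cj$, the first term has $L^A$ norm at most $C\sqrt{j\delta}$. By (F4) on the interval $E$, the vector $\xi^\delta-\mathbb E\xi^\delta$ satisfies the bound (19).

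It remains to bound the mean. We have
$$|\mathbb E\xi^\delta|^2=\|p_j\|_\delta^2-\min_{p\in V_{j-1}}\|p_j-p\|_\delta^2 .$$
Map $[0,1]$ affinely onto $E$. This multiplies the leading coefficient of $p_j-p$ by $(1-2\delta)^{j-1}$. Since $f$ is Lipschitz, it changes $f$ by a factor $1+O(\delta)$. The minimum is therefore at least $(1-2\delta)^{2j}(1-C\delta)$, and $|\mathbb E\xi^\delta|^2\le Cj\delta$.

Since $j\delta\le j^{1+2\varepsilon}/n$, all these terms are of the required order. On the exceptional event use $\|u_j\|_n\le C\sqrt j$. ■

**Proof of Theorems 3.3 and 4.1:** We first show that in both cases, for some $c>0$ and all $N\le M_n$,
$$\max_{j\le M_n}\mathbb E(\rho_j^2+D_j^2)\to0,\qquad n\,\mathbb E\max_{j\le N}(\rho_j^2+D_j^2)\le CN^{2s/q-c}.\tag{21}$$
Lemma 6 holds for every $A$, so taking a maximum over $j\le N$ costs an arbitrarily small power of $N$. In the setting of Theorem 3.3, (21) follows from this, (1) and $s>q$.

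In the setting of Theorem 4.1 we have $s=q=1$. Theorem 2 and monotonicity give $\gamma>1$ and $c>0$ with $|\Lambda_{M_n}|_\gamma\le n^{1/2-c}$. Since $|\Lambda_N|_\gamma$ is bounded for $N\le\sqrt n$,
$$|\Lambda_N|_\gamma\le CN^{1-2c},\qquad N\le M_n.\tag{22}$$
Hölder's inequality and Lemma 6 give the second part of (21). The first part follows because $M_n^{2-c}/n\to0$.

*Variance.* Consider the square root of the expectation of the left side of (15). Replace the function $\widehat p_j$ by $p_j$, and then the value $\widehat p_j(z_i)$ by $p_j(z_i)$. By orthonormality, the two changes are at most
$$\overline\sigma\Big(\sum\lambda_j^2\,\mathbb E\rho_j^2/n\Big)^{1/2}\qquad\text{and}\qquad\overline\sigma\Big(\sum\lambda_j^2\,\mathbb ED_j^2/n\Big)^{1/2}.$$
The result is $(\sum\lambda_j^2\Delta v_j/n)^{1/2}$. By (21) the relative error tends to zero uniformly in $w$.

*Bias.* Write
$$\Delta:=\sum_j\lambda_j(\widehat b_j\widehat p_j-b_jp_j)=\sum_j\lambda_j(\widehat b_j-b_j)p_j+\sum_j\lambda_j\widehat b_j(\widehat p_j-p_j).$$
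Let $d$ be the error of the best uniform approximation of $g$ from $V_{j-1}$. Then
$$\widehat b_j-b_j=\langle d,\widehat p_j-p_j\rangle_n+\langle d,p_j\rangle_n-\langle d,p_j\rangle .$$
Thus (F5) and (21) give $n\mathbb E(\widehat b_j-b_j)^2\le Cj^{-c}$.

By Bessel's inequality and (F5), $\sum_{j\ge N}\widehat b_j^2\le CN^{-2s/q}$ in every sample. Summing (21) over dyadic blocks gives $n\mathbb E\sum_{j\ge N}\widehat b_j^2\rho_j^2\le CN^{-c}$.

Split both sums in $\Delta$ at $j_0$. Use orthogonality in the first sum and Cauchy-Schwarz in the second. For $w\in\mathcal S_n$ this gives
$$n\,\mathbb E\|\Delta\|^2\le Cj_0+Cj_0^{-c}\sum_j\lambda_j^2 .$$
By (17), $\mathbb E\|\Delta\|^2=o(I_n(w))$ uniformly on $\mathcal S_n$. Since $\|g-\sum\lambda_jb_jp_j\|^2$ is the bias part of $I_n(w)$, the result follows. ■

**Proof of Theorem 4.2 and 4.3:** By (15) and (16), $IMSE_n^z(m)\ge c\Lambda_m/n$. Let $K$ be a large constant. For $(1+\varepsilon)M_n^*\le m\le KM_n^*$, Theorem 2 gives $\mathbb E\Lambda_m\ge n^{1/2+c}$, while $nI_n(m)\le C\sqrt{n\ln n}$. For larger $m$, $\mathbb E\Lambda_m\ge n^2$ and $I_n(m)$ is bounded. This proves the divergence in part 2. The limit in probability in Theorem 2 gives the divergence in part 3 in the same way.

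If $m/M_n^*\to t>1$, then $\mathbb E\Lambda_m=n^{t^2/2+o(1)}$, which gives the lower bound on $IMSE_n(m)$. For the upper bound, (F5) shows that the conditional squared bias is at most $C\Lambda_m/m^2$. By (15) the conditional variance is at most $C(m+\Lambda_m\sum_{j\le m}D_j^2)/n$. Apply Lemma 6, Hölder's inequality and Theorem 2 with $\gamma\downarrow1$.

Finally let $M_n\le(1-\varepsilon)M_n^{**}$. By Theorem 2, the event $\mathcal A=\{\Lambda_{M_n}\le n^{1/2-c}\}$ has probability tending to one for some $c>0$. The bound (22) holds for $\Lambda_N1_{\mathcal A}$. So the error bounds in the preceding proof hold for expectations restricted to $\mathcal A$, and hence in probability. The leading variance term is now $\sum\lambda_j^2\|\sigma p_j\|_n^2/n$. Its ratio to $\sum\lambda_j^2\Delta v_j/n$ tends to one in probability, because $\mathbb E\big|\|\sigma p_j\|_n^2-\Delta v_j\big|\le C\sqrt{j/n}$. ■

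**Proof of Theorem 5:** Since $R_n^{\rm avg}\le R_n^{\rm sel}$, we bound the first from below and the second from above.

*Lower bound.* Let $V_m$ consist of all polynomials of degree at most $N$, with $m\le n$. Put $\nu=\lceil s\rceil$, and let $T_a$ be the Chebyshev polynomial. Define
$$\psi_a(x)=(x(1-x))^\nu\,T_{a-2\nu}(2x-1)\quad\text{for }a>2\nu,\qquad\psi_a(x)=x^a\quad\text{otherwise}.$$
Bernstein's inequality gives $|\psi_a^{(i)}|\le C(1+a)^i$ on $[0,1]$ for $i\le\nu$.

Let $z^\alpha$ be the $j$th monomial, $j\le m$, and take $g=cN^{-s}\prod_l\psi_{\alpha_l}(z_l)$. For small $c$ this function lies in $\mathcal G_s\cap V_j$. Its coefficient on $z^\alpha$ is of order $N^{-s}4^{|\alpha|}$ in absolute value.

The product Legendre polynomial with index $\alpha$ is Lebesgue-orthogonal to $V_{j-1}$. Since the monic Legendre polynomial of degree $a$ on $[0,1]$ has norm of order $4^{-a}$, the distance from $z^\alpha$ to $V_{j-1}$ is at least $c4^{-|\alpha|}$. Thus $|b_j|\ge cN^{-s}$. The conditional mean of $\widehat g_w$ equals $\lambda_jg$ modulo $V_{j-1}$, so
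$$IMSE_n(w)\ge c(1-\lambda_j)^2N^{-2s}.$$

Hence either the worst-case IMSE is at least $cN^{-2s}$, or $\lambda_j\ge1/2$ for all $j\le m$. In the second case, (15) bounds the IMSE below by $c\,\mathbb E\,{\rm tr}\,\widehat Q^{-1}/n$. By Jensen's inequality and (16),
$$R_n^{\rm avg}\ge c\min\Big(N^{-2s},\ \frac{\max(m,\mathbb E\Lambda_m)}n\Big).$$
For $s\ge q/2$ take $N\asymp n^{1/(2s+q)}$. For $s<q/2$ take $N^2\sim Cn^{1/q}\ln n$, with $C$ so large that Theorem 1 gives $\mathbb E\Lambda_m\ge n$.

*Upper bound.* By (15), (16), (18) and (1),
$$IMSE_n(m)\le\phi_m+\frac{Ce^{C\tau}}n\Big(m+\int r_m^2K_mf\Big).\tag{23}$$
If $s\ge q/2$, take $m\asymp n^{q/(2s+q)}$. Then $\tau$ is bounded and the integral is at most $Cm^2\phi_m$, which gives the stated rate.

Let $s<q/2$, and take $N^2\sim c_0n^{1/q}\ln n$ with $c_0$ small. Let $\Pi^k$ be the projection in $L^2(f)$ on the polynomials of degree at most $k$, and let $K^k(x,y)$ be its kernel.

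The commutator of $\Pi^k$ with multiplication by a coordinate is skew-adjoint and has norm at most two. It vanishes on polynomials of degree at most $k-1$, and on functions orthogonal to all polynomials of degree at most $k+1$. Its kernel is $(y_l-x_l)K^k(x,y)$. Therefore
$$\int|x-y|^2K^k(x,y)^2f(y)\,dy\le C\,\Delta^k(x),\qquad\Delta^k(x)=K^{k+1}(x,x)-K^{k-1}(x,x).$$
Split the integral defining $\Pi^kd(x)$ at $|x-y|=\rho$ and apply Cauchy-Schwarz to each part. For bounded $d$ this gives
$$(\Pi^kd(x))^2\le C\sup d^2\,\big(\rho^qK^k(x,x)+\rho^{-2}\Delta^k(x)\big).$$

Write $\overline K=\overline K_{2N+1}$. Since $\sum_{k=N}^{2N}\Delta^k\le2\overline K$, some $k\in[N,2N]$ satisfies $\int\Delta^k\overline K\le2N^{-1}\int\overline K^2$. This $k$ does not depend on $g$. Let $V_m$ consist of all polynomials of degree at most $k$, and let $d$ be the error of the best uniform approximation of $g$ from $V_m$. Then $r_m=d-\Pi^kd$. Taking $\rho=N^{-1/(q+2)}$ and using (F4) and (F5),
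$$\int r_m^2K_mf\le CN^{-2s}\,N^{2q-q/(q+2)}\ln^qN .$$
Substituting in (23), uniformly on $\mathcal G_s$,
$$IMSE_n(m)\le CN^{-2s}\big(1+n^{Cc_0-1/(2q+4)+o(1)}\big)+n^{Cc_0-1/2+o(1)}.$$
Since $s/q<1/2$, for small $c_0$ the right side is $O(N^{-2s})=O((n^{1/q}\ln n)^{-s})$. ■

## References

[1] Adcock, B., R. B. Platte and A. Shadrin (2019): "Optimal sampling rates for approximating analytic functions from pointwise samples," *IMA Journal of Numerical Analysis*, 39, 1360-1390.

[2] Andrews, D. W. K. (1991): "Asymptotic normality of series estimators for nonparametric and semiparametric regression models," *Econometrica*, 59, 307-345.

[3] Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015): "Some new asymptotic theory for least squares series: Pointwise and uniform results," *Journal of Econometrics*, 186, 345-366.

[4] Brudnyi, Yu. A. and M. I. Ganzburg (1973): "On an extremal problem for polynomials in n variables," *Mathematics of the USSR-Izvestiya*, 7, 345-356.

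[5] Chen, X. and T. M. Christensen (2015): "Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions," *Journal of Econometrics*, 188, 447-465.

[6] Cohen, A., M. A. Davenport and D. Leviatan (2013): "On the stability and accuracy of least squares approximations," *Foundations of Computational Mathematics*, 13, 819-834.

[7] Coppersmith, D. and T. J. Rivlin (1992): "The growth of polynomials bounded at equally spaced points," *SIAM Journal on Mathematical Analysis*, 23, 970-983.

[8] Cui, G. and Y. Yang (2026): "Model selection and averaging: Signal strength, ordering, and oracle risks," arXiv:2611.29189.

[9] Essén, M. (1984): "A superharmonic proof of the M. Riesz conjugate function theorem," *Arkiv för Matematik*, 22, 241-249.

[10] Freud, G. (1971): *Orthogonal Polynomials*, Pergamon Press.

[11] Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002): *A Distribution-Free Theory of Nonparametric Regression*, Springer.

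[12] Hansen, B. E. (2013): "The asymptotic IMSE of averaging series regression," preliminary working paper, University of Wisconsin.

[13] Hansen, B. E. (2015): "The integrated mean squared error of series regression and a Rosenthal Hilbert-space inequality," *Econometric Theory*, 31, 337-361.

[14] Mourtada, J. (2022): "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Annals of Statistics*, 50, 2157-2178.

[15] Newey, W. K. (1997): "Convergence rates and asymptotic normality for series estimators," *Journal of Econometrics*, 79, 147-168.

[16] Peng, J. and Y. Yang (2022): "On improvability of model selection by model averaging," *Journal of Econometrics*, 229, 246-262.

[17] Pichorides, S. K. (1972): "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Mathematica*, 44, 165-179.

[18] Pinelis, I. (1994): "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, 22, 1679-1706.

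[19] Rakhmanov, E. A. (2007): "Bounds for polynomials with a unit discrete norm," *Annals of Mathematics*, 165, 55-88.

[20] Stone, C. J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 10, 1040-1053.

[21] Szegő, G. (1975): *Orthogonal Polynomials*, 4th edition, American Mathematical Society.

[22] Wongkew, R. (1993): "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific Journal of Mathematics*, 159, 177-184.

[23] Xu, Z. and X. Zhang (2024): "Stability of least squares approximation under random sampling," arXiv:2407.10221.

[24] Yomdin, Y. (2011): "Remez-type inequality for discrete sets," *Israel Journal of Mathematics*, 186, 45-60.
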